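\documentclass[12pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\head}[1]{\medskip\noindent\textit{#1.} }

\begin{document}

\begin{center}
{\Large\bf Loci, not taxa, limit the fragmentation\\ of phylogenetic terraces}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Abstract}
When sequences are missing from a multi-locus alignment, the binary trees that induce the same subtree at every locus form a terrace of equal parsimony score and equal edge-unlinked likelihood. A terrace is connected under nearest neighbor interchanges if some taxon is sampled for every locus. Otherwise it can fall apart. We prove four results for unrooted binary trees with $n$ taxa and $k$ loci, where the best sampled taxon lacks $d$ loci. First, a terrace has at most $(1400k)^d$ connected components, however large $n$ is. It can have at least $((k-d+1)/2)^d$, even under tree bisection and reconnection (TBR), so the maximum for $k$ loci is $k^{(1+o(1))k}$. Second, a set of trees meeting every component can be found in $(1400k)^d$ times polynomial time, after which the terrace can be listed at polynomial cost per tree. Third, any two components contain trees that are $O(k^6d)$ TBR moves apart, again independently of $n$. Fourth, we give an exact algorithm for deleting the fewest taxa so that a terrace shrinks to one tree, a problem that was open for three or more loci. Its running time is a fixed polynomial in $n$ times a doubly exponential function of $k$.

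\medskip
\noindent(Keywords: phylogenetics, terrace, tree island, missing data, supertree, taxon deletion)

\bigskip\bigskip

A supermatrix with many taxa and few loci usually has many empty cells. Different trees can then induce the same subtree at every locus, and neither parsimony nor likelihood with unlinked edge lengths can choose among them. Sanderson et al.\ (2011) named these sets of trees terraces. Sanderson et al.\ (2015) showed that they can distort bootstrap proportions and posterior probabilities.

Terraces can be enormous, but they are manageable when one taxon has data for every locus. That taxon serves as a root. The terrace can then be listed efficiently, and any of its trees can be reached from any other by small rearrangements that never change the score. In particular, a search that has found one tree on the terrace has found the only tree island that the terrace meets.

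Without such a taxon these guarantees are lost, as Sanderson et al.\ (2015) point out. Trees with exactly the same score may lie in parts of tree space that a search cannot reach without passing through worse trees. How many such parts can there be, how far apart are they, and can they all be found? The immediate bound on their number grows as a power of the number of taxa, so it says least for the data sets in which terraces matter most.

Here we show that the answers are controlled by the loci. We bound the number of parts independently of the number of taxa, and show that the logarithm of the bound is asymptotically exact in the worst case. We then show how to find a tree in every part, and we bound the gaps between parts. Finally, we turn to the remedy that Sanderson et al.\ (2015) regarded as among the most promising, the deletion of as few taxa as possible. They knew an exact solution only for two loci. We give one for any number.

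\section*{Background}

\subsection*{Definitions}

\head{Data}
Let $X$ be a set of $n\ge4$ taxa, and let $L_i\subseteq X$ be the set of taxa with data for locus $i$, for $i=1,\dots,k$. Every taxon has data for at least one locus. We fix a best sampled taxon $\rho$ and write $d$ for the number of loci that it lacks, so $0\le d\le k-1$. If $d=0$, then $\rho$ is called \emph{comprehensive}.

\head{Trees and subtrees}
All phylogenetic trees in this paper are binary. The subtree of $T$ induced by a set $Y$ of taxa is $T|Y$, and it is rooted if $T$ is. A \emph{cluster} of a rooted tree is the set of leaves below a vertex. A \emph{cherry} is a pair of leaves with a common neighbor. We write $(P,Q)$ for the rooted tree whose root has subtrees $P$ and $Q$.

\head{Stands and terraces}
The \emph{stand} of an unrooted tree $T_0$ on $X$ is the set
\[
\cS=\{T:\ T|L_i=T_0|L_i\text{ for }i=1,\dots,k\}
\]
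of unrooted trees on $X$. Under parsimony, and under likelihood with unlinked edge lengths, all its trees have the same score, and it is called a \emph{terrace} (Sanderson et al.\ 2015). Our theorems concern stands, so they hold for terraces whatever the sequences are.

\head{Components and islands}
A nearest neighbor interchange (NNI) exchanges two subtrees across an interior edge. A tree bisection and reconnection (TBR) deletes an edge and rejoins the two parts by a new one. Every NNI is a TBR move. A \emph{component} of $\cS$ is a maximal subset that is connected by NNIs within $\cS$. An \emph{island} is a maximal connected set of trees scoring at least as well as some threshold (Maddison 1991). A terrace therefore meets no more islands than it has components.

\subsection*{Known properties of terraces}

If $d=0$, the stand has one component (Bordewich 2003; Mark et al.\ 2016 give a constructive proof). It can be listed at polynomial cost per tree (Constantinescu and Sankoff 1995) by a recursion that goes back to Aho et al.\ (1981). For general $d$, a tree rooted at $\rho$ places a root on some edge of each of the $d$ locus subtrees that lack $\rho$. Trees that make the same $d$ choices lie in one component, so there are at most $(2n)^d$ components. We know of no earlier bound that is independent of $n$.

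The unrooted case is computationally hard. It is NP-complete to decide whether given quartet trees are induced by a common tree (Steel 1992), and NP-hard to decide whether a stand has a second tree (Habib and Stacho 2010; Bonet et al.\ 2012). The existence of a common tree can be decided in linear time for a fixed number $k$ of subtrees (Bryant and Lagergren 2006), specifically in $2^{O(k^2)}n$ steps (Baste et al.\ 2017). The program Gentrius lists unrooted stands in practice (Chernomor et al.\ 2024). These results do not describe how a stand is arranged in tree space.

\section*{New Results on Terraces}

\subsection*{1. The number of components is bounded independently of the number of taxa}

Let $M(k,d)$ be the supremum of the number of components over all stands, on any number of taxa, that have $k$ loci and a taxon lacking at most $d$ of them.

\begin{theorem}\label{main}
For $0\le d\le k-1$,
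\[
\left(\frac{k-d+1}{2}\right)^{d}\ \le\ M(k,d)\ \le\ (1400k)^d .
\]
The lower bound also holds if components are defined by TBR moves. In particular, the largest number of components of a stand with $k$ loci is $k^{(1+o(1))k}$ as $k\to\infty$.
\end{theorem}

The case $d=0$ is the known connectedness theorem. For $d\le k/2$ both bounds have the form $(ck)^d$, so each further locus missing from the best sampled taxon costs a factor of order $k$. The last assertion follows from the two bounds by taking $d=k-\lceil k/\log k\rceil$ on the left.

The upper bound is proved in the Appendix. The idea is to build trees downward from $\rho$. A choice is needed only when the subtree of a locus lacking $\rho$ has to be cut for the first time. There can be many places to cut, but NNIs let us slide a cut for as long as we do not change which pairs of loci share a taxon on its shrinking side. Only $O(k)$ choices per locus remain after this sliding.

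\begin{proof}[Proof of the lower bound]
We start from a six-taxon example of Steel et al.\ (2000). Take taxa $\rho,x,y,y',x',z$, root all trees at $\rho$, and require the rooted triples and unrooted quartet
\begin{equation}\label{gadget}
(x,(y',z)),\qquad (x',(y,z)),\qquad xy\,|\,y'x' .
\end{equation}
The triples put $y,y',z$ on the same side of the root. By the quartet, the other side is $\{x\}$ or $\{x'\}$, and either choice forces the rest of the tree. So exactly two trees satisfy (\ref{gadget}):
\[
G=(x,((y,z),(y',x')))\qquad\text{and}\qquad G'=(x',((y',z),(y,x))).
\]
With $\rho$ restored, each has three cherries, and they have no cherry in common. Hence they share no nontrivial split, and they differ on every five of the six taxa. Now, two trees one TBR move apart share a split, and agree on each side of it. It follows that no TBR move takes a tree inducing $G$ to a tree inducing $G'$.

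The bound is trivial unless $1\le d\le k-2$, so let $m=\lfloor(k-d)/2\rfloor\ge1$. Let $U$ be the caterpillar tree with leaves in the order
\[
x_1,y_1,y_1',x_1',\ x_2,y_2,y_2',x_2',\ \dots,\ x_m,y_m,y_m',x_m'.
\]
For $0\le t\le m$, root $U$ on the edge after its first $4t$ leaves. For $t=0$ and $t=m$ use the pendant edges of $x_1$ and $x_m'$, respectively. Attach a new taxon $z_j$ as the sister of $y_j$ if $j>t$, and of $y_j'$ if $j\le t$. The resulting tree $U(t)$ induces $G$ on the five taxa with index $j$ if $j>t$, and $G'$ if $j\le t$.

Take copies $U(t_1),\dots,U(t_d)$ on disjoint sets of taxa, join their roots by a fixed rooted tree, and attach $\rho$ at the top. Use one locus for the leaves of each copy of $U$. For each $j$, use one locus consisting of $\rho$ and all copies of $x_j,y_j',z_j$, and another consisting of $\rho$ and all copies of $x_j',y_j,z_j$. If $k-d$ is odd, repeat one of the latter loci. There are $k$ loci, and $\rho$ lacks $d$ of them.

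No locus subtree depends on $t_1,\dots,t_d$, so all $(m+1)^d$ trees belong to one stand. Every tree of this stand satisfies (\ref{gadget}) for each index in each copy. A TBR move within the stand therefore preserves every choice between $G$ and $G'$. Our trees make different choices, so they lie in different components. Finally, $m+1\ge(k-d+1)/2$.
\end{proof}

These components can be separate islands of optimal trees. Give each locus one two-state character for each interior edge of its subtree. The most parsimonious trees are then exactly the trees of the stand. Thus missing data can create $k^{(1+o(1))k}$ TBR islands in a matrix with no homoplasy.

\subsection*{2. Finding every component}

The proof of the upper bound is constructive. Below, $\mathrm{poly}(n,k)$ is a polynomial whose degree does not depend on $k$ or $d$.

\begin{theorem}\label{list}
Given $T_0$ and $L_1,\dots,L_k$, one can compute at most $(1400k)^d$ trees of $\cS$, including at least one from every component, in time $(1400k)^d\,\mathrm{poly}(n,k)$. The strict consensus of $\cS$ can be computed within the same time bound, and all of $\cS$ can be listed in time
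\[
\big((1400k)^d+|\cS|\big)\,\mathrm{poly}(n,k).
\]
\end{theorem}

The proof is in the Appendix. One could also list a stand by inserting taxa one at a time and checking each insertion with the algorithm of Baste et al.\ (2017). The resulting time bound has a factor exponential in $k$ for every tree listed. In Theorem~\ref{list}, the price of having no comprehensive taxon is paid only once.

\subsection*{3. The gaps between components are bounded}

A stand with few components might still have components that move farther and farther apart as taxa are added. This does not happen.

\begin{theorem}\label{gap}
Any two components of a stand contain trees that are $O(k^6d)$ TBR moves apart. The implied constant is absolute.
\end{theorem}

The proof is in the Appendix. The intermediate trees need not belong to the stand, and by Theorem~\ref{main} they sometimes cannot. If a sequence of $O(k^6d)$ TBR moves is allowed as one rearrangement, along with NNIs, then every terrace is again connected.

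\subsection*{4. Removing a terrace by deleting the fewest taxa}

Call $Y\subseteq X$ \emph{defining} if $T_0|Y$ is the only tree on $Y$ that agrees with $T_0$ on every $Y\cap L_i$. The maximum defining label set (MDLS) problem of Sanderson et al.\ (2011) asks for a largest defining set. They solved it for two loci and used heuristics for more. Parvini et al.\ (2020) used a deletion heuristic for the related goal of making the coverage decisive for all trees at once.

\begin{theorem}\label{mdls}
For $k\ge2$ loci and any taxon coverage, a largest defining set can be computed in time $2^{k^{O(k)}}n^{O(1)}$, where the exponent of $n$ is an absolute constant.
\end{theorem}

The proof is in the Appendix. The dependence on $k$ cannot be polynomial unless $\mathrm{P}=\mathrm{NP}$, since deciding whether any deletion is needed is already NP-hard (Habib and Stacho 2010). There is a much faster method when a comprehensive taxon exists and is to be kept.

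\begin{proposition}\label{rooted}
If $\rho$ is comprehensive, a largest defining set containing $\rho$ can be computed in time $O(9^kkn)$.
\end{proposition}

\begin{proof}
Root $T_0$ at $\rho$, and call $Y\subseteq X\setminus\{\rho\}$ good if $Y\cup\{\rho\}$ is defining. The stand is connected, so $Y$ is good exactly when every NNI changes some locus subtree. Equivalently, for every subtree $((P,Q),R)$ of $T_0|Y$, some locus meets each of $P$, $Q$ and $R$ (cf.\ Steel 1992).

Let the state of $Y$ record the loci that meet $Y$ and, if $|Y|\ge2$, those that meet both sides of the root of $T_0|Y$. There are at most $3^k+2^k$ states. Suppose $Y_1$ and $Y_2$ lie below the two children of a vertex of $T_0$. If $Y_1\cup Y_2$ is good, then so are $Y_1$ and $Y_2$. If they are good, their states determine whether $Y_1\cup Y_2$ is good and what its state is. So we work upward in $T_0$, keeping for each vertex and state the size of a largest good set and pointers to its two parts.
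\end{proof}

\section*{Discussion}

The assumption of a comprehensive taxon is the first case of a general law. When the best sampled taxon lacks $d$ loci, the number of components, the extra cost of finding them, and the gaps between them are all bounded in terms of $k$ and $d$. These quantities can be read from the coverage matrix before any tree is inferred. Adding taxa may enlarge a terrace enormously, but cannot fragment it beyond these bounds. Conversely, each further locus sequenced for the best sampled taxon divides the bound on the number of components by a factor of order $k$.

This matters for the assessment of support. The bootstrap calculations of Sanderson et al.\ (2015) assume that trees are drawn uniformly from a terrace. A procedure that collects equally good trees by rearranging one optimal tree sees only one component. In our examples it sees one of as many as $k^{(1+o(1))k}$, even with TBR moves. Theorem~\ref{list} supplies starting trees from which the whole terrace is reached. It also yields the strict consensus, which those authors proposed as a conservative summary of each replicate.

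Several questions remain. The list in Theorem~\ref{list} may include more than one tree from a component, and it does not tell us the sizes of the components, so it is not a uniform sampler. We have not optimized the constant $1400$ or the polynomial in Theorem~\ref{gap}. The algorithm of Theorem~\ref{mdls} is polynomial for every fixed number of loci but is not practical as it stands, and we do not know whether its doubly exponential factor is necessary. Finally, our lower bound uses designed coverage patterns, and empirical matrices may be far less fragmented.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aho A.V., Sagiv Y., Szymanski T.G., Ullman J.D. 1981. Inferring a tree from lowest common ancestors with an application to the optimization of relational expressions. SIAM J. Comput. 10:405--421.

Allen B.L., Steel M. 2001. Subtree transfer operations and their induced metrics on evolutionary trees. Ann. Comb. 5:1--15.

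Baste J., Paul C., Sau I., Scornavacca C. 2017. Efficient FPT algorithms for (strict) compatibility of unrooted phylogenetic trees. Bull. Math. Biol. 79:920--938.

Bonet M.L., Linz S., St.\ John K. 2012. The complexity of finding multiple solutions to betweenness and quartet compatibility. IEEE/ACM Trans. Comput. Biol. Bioinform. 9:273--285.

Bordewich M. 2003. The complexity of counting and randomised approximation. D.Phil.\ thesis, University of Oxford.

Bryant D., Lagergren J. 2006. Compatibility of unrooted phylogenetic trees is FPT. Theor. Comput. Sci. 351:296--302.

Chernomor O., Elgert C., von Haeseler A. 2024. Gentrius: generating trees compatible with a set of unrooted subtrees and its application to phylogenetic terraces. Mol. Biol. Evol. 41:msae219.

Constantinescu M., Sankoff D. 1995. An efficient algorithm for supertrees. J. Classif. 12:101--112.

Habib M., Stacho J. 2010. Unique perfect phylogeny is NP-hard. arXiv:1011.5737.

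Maddison D.R. 1991. The discovery and importance of multiple islands of most-parsimonious trees. Syst. Zool. 40:315--328.

Mark S., McLeod J.C., Steel M. 2016. A navigation system for tree space. J. Graph Algorithms Appl. 20:247--268.

Marx D. 2006. Parameterized graph separation problems. Theor. Comput. Sci. 351:394--406.

Parvini G., Braught K., Fern\'andez-Baca D. 2020. Checking phylogenetic decisiveness in theory and in practice. arXiv:2002.09722.

Sanderson M.J., McMahon M.M., Steel M. 2011. Terraces in phylogenetic tree space. Science 333:448--450.

Sanderson M.J., McMahon M.M., Stamatakis A., Zwickl D.J., Steel M. 2015. Impacts of terraces on phylogenetic inference. Syst. Biol. 64:709--726. arXiv:1410.8071.

Steel M. 1992. The complexity of reconstructing trees from qualitative characters and subtrees. J. Classif. 9:91--116.

Steel M., Dress A.W.M., B\"ocker S. 2000. Simple but fundamental limitations on supertree and consensus tree methods. Syst. Biol. 49:363--368.

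Vakati S., Fern\'andez-Baca D. 2013. Characterizing compatibility and agreement of unrooted trees via cuts in graphs. arXiv:1307.7828.

\endgroup

\newpage
\section*{Appendix: Mathematical proofs of Theorems \ref{main}--\ref{mdls}}

\subsection*{Preliminaries}

Deleting $\rho$ and rooting at its neighbor identifies unrooted trees on $X$ with rooted trees on $X\setminus\{\rho\}$. An NNI then replaces a subtree $((P,Q),R)$ by $(P,(Q,R))$. When this is done at the root we call it a \emph{shift}. A shift moves the root to a neighboring edge and leaves the underlying unrooted tree unchanged. We write $\mathrm{lca}$ for the lowest common ancestor.

The first lemma is the theorem of Bordewich (2003). We include a proof of the form that we need.

\begin{lemma}\label{bord}
Let $T$ and $T'$ be rooted trees on a set $C$, with $T|L=T'|L$ for every $L$ in some family of subsets of $C$. Then $T$ can be changed into $T'$ by NNIs that preserve all these rooted subtrees.
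\end{lemma}

\begin{proof}
We use induction on $|C|$, the case $|C|=1$ being trivial. Let $C_1|C_2$ and $D_1|D_2$ be the partitions at the roots of $T$ and $T'$. By induction within each side, we can change $T$ into $V=(T'|C_1,T'|C_2)$, and $T'$ into $V'=(V|D_1,V|D_2)$. Each nonempty set $C_a\cap D_b$ is a cluster of both $V$ and $V'$ and carries the same subtree in both. Since $V$ groups these clusters by $a$ and $V'$ groups them by $b$, no $L$ in the family meets three of them. All rooted arrangements of these at most four subtrees therefore induce the same tree on every $L$, and these arrangements are connected by NNIs.
\end{proof}

\head{Problems}
A \emph{problem} on a nonempty set $C$ consists of at most $k$ trees with leaves in $C$. Each is either rooted, and called \emph{anchored}, or unrooted, and called \emph{free}. Trees with fewer than two leaves are discarded. A \emph{solution} is a rooted tree on $C$ that induces every anchored tree and, after suppression of the root, every free tree. Two solutions are \emph{equivalent} if they are joined by NNIs through solutions. By Lemma~\ref{bord}, solutions are equivalent whenever they induce the same \emph{rooted} tree on the leaves of each tree of the problem.

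A stand is the set of solutions of a problem on $X\setminus\{\rho\}$. Loci containing $\rho$ give anchored trees, and the others give at most $d$ free trees. The components are the equivalence classes. In a general problem we denote the free trees by $U_i$ and their leaf sets by $L_i$.

\head{Cuts}
The two \emph{halves} of an anchored tree are the clusters just below its root. The \emph{pieces} of a problem are the halves of its anchored trees and the leaf sets of its free trees. Pieces from different trees are regarded as different, even if they are equal as sets.

A \emph{cut} is an ordered partition $(A,B)$ of $C$ into nonempty sets such that no half meets both sides, and every free tree that meets both sides has an edge separating its leaves in $A$ from its leaves in $B$. These free trees are \emph{opened} by the cut, and their number is its \emph{order}. All other pieces are \emph{unopened}, and each lies on one side. This notion adapts the legal cuts of Vakati and Fern\'andez-Baca (2013).

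The partition at the root of a solution is a cut, its \emph{top cut}. A cut $(A,B)$ defines a problem on $A$, as follows. Trees with all leaves in $A$ are kept. A tree that meets both sides is replaced by its rooted subtree on the $A$ side, which is anchored. The problem on $B$ is defined likewise. Then $(T_A,T_B)$ is a solution exactly when $T_A$ and $T_B$ solve these two problems, and replacing either by an equivalent solution gives an equivalent solution. If there were $f$ free trees and the cut has order $s$, the two new problems have $f-s$ free trees between them.

\subsection*{Proof of the upper bound in Theorem~\ref{main}, and of Theorem~\ref{list}}

Both will follow from the next result.

\begin{proposition}\label{engine}
For a problem with at most $k$ trees, of which $f$ are free, one can compute a list of at most $(1400k)^f$ solutions such that every solution is equivalent to one on the list. The time needed is $(1400k)^f\,\mathrm{poly}(|C|,k)$.
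\end{proposition}

For $Y\subseteq C$, join two taxa of $Y$ if they lie in a common piece. When we call $Y$ connected, or speak of its connected parts, we refer to this graph. There is a cut of order $0$ exactly when $C$ is disconnected.

In the next three lemmas we assume that \emph{$C$ is connected and there is an anchored tree}. In particular, the pieces cover $C$. Call a cut \emph{tight} if each side is connected and contains a half.

\begin{lemma}\label{tight}
Every solution is equivalent to one whose top cut is tight.
\end{lemma}

\begin{proof}
Suppose that all leaves of anchored trees lie on one side of the root. Write the solution as $((P,Q),R)$, where $R$ has no such leaf and $P$ has at least one. The shift to $(P,(Q,R))$ gives another solution. By repeating this we reach a solution $T$ whose top cut $(A,B)$ has halves $H\subseteq A$ and $H'\subseteq B$.

Let $A_1$ be the connected part of $A$ containing $H$. Let $B'$ be the connected part of $C\setminus A_1$ containing $H'$, and put $A'=C\setminus B'$. Since $C$ is connected, every connected part of $C\setminus A_1$ is joined to $A_1$. Hence $A'$ is connected.

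For any piece $P$, the set $P\cap A_1$ is empty or equals $P\cap A$. Likewise $P\cap B'$ is empty or equals $P\setminus A_1$. So $P\cap B'$ is one of $\emptyset$, $P$ and $P\cap B$. A piece divided by $(A',B')$ is thus divided exactly as it is by $(A,B)$. It follows that $(A',B')$ is a tight cut, and that $(T|A',T|B')$ induces the same rooted tree as $T$ on the leaves of each tree of the problem. Now apply Lemma~\ref{bord}.
\end{proof}

A cut $(A',B')$ is a \emph{reduction} of a cut $(A,B)$ if
\begin{itemize}
\item[(i)] $A'\subseteq A$, and the two cuts open the same trees;
\item[(ii)] $A'$ contains every unopened piece that lies in $A$; and
\item[(iii)] any two opened trees that share a taxon in $A$ also share a taxon in $A'$.
\end{itemize}

\begin{lemma}\label{slide}
If $T$ is a solution with top cut $(A,B)$, and $(A',B')$ is a reduction of this cut, then $T$ is equivalent to a solution with top cut $(A',B')$.
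\end{lemma}

\begin{proof}
Put $E=A\setminus A'$. By (ii), every taxon of $E$ belongs to an opened tree and to no other kind of tree. For an opened tree $U_i$, put $K_i=L_i\cap A'$. This is one side of an edge of $U_i$ and is contained in $L_i\cap A$, so it is a cluster of $T|(L_i\cap A)$. Let $u_i=\mathrm{lca}_T(K_i)$.

If $x\in E\cap L_i$, then $x$ is not below $u_i$. Let $v(x)$ be the child of $\mathrm{lca}_T(x,u_i)$ on the path to $x$. This vertex does not depend on $i$. Indeed, if also $x\in L_j$, then (iii) gives a taxon $y\in K_i\cap K_j$, and
\[
\mathrm{lca}_T(x,u_i)=\mathrm{lca}_T(x,y)=\mathrm{lca}_T(x,u_j).
\]

Partition $E$ into classes $E_1,\dots,E_t$ according to the value of $v(x)$. Order them by nonincreasing depth of this vertex in $T$, breaking ties arbitrarily. Define
\[
V_0=T|A',\qquad V_h=(V_{h-1},\,T|E_h)\quad(h=1,\dots,t).
\]
For an opened tree $U_i$, the tree $T|(L_i\cap A)$ is built from $T|K_i$ by adding, in turn, the subtrees that hang off the path above $u_i$. Their leaf sets are exactly the nonempty sets $E_h\cap L_i$. They hang at distinct depths, so they are added in order of increasing $h$. Therefore
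\[
V_t|(L_i\cap A)=T|(L_i\cap A).
\]
The other trees of the problem have no leaves in $E$. By Lemma~\ref{bord}, $T$ is equivalent to $(V_t,T|B)$.

Finally, apply the shift from $((V_{h-1},T|E_h),R)$ to $(V_{h-1},(T|E_h,R))$ for $h=t,\dots,1$. Each shift preserves the unrooted tree and the rooted subtree on $C\setminus E$, so each gives a solution. The last has top cut $(A',B')$.
\end{proof}

The next lemma shows that few reductions are needed. Moving a cut to an extreme position in order to count cuts is in the spirit of the important separators of Marx (2006), although we do not use his results.

\begin{lemma}\label{count}
For $s\ge1$, let $N(s)=8k(512ek)^{s-1}$. One can list at most $N(s)$ cuts of order $s$, including a reduction of every tight cut of order $s$, in time $N(s)\,\mathrm{poly}(|C|,k)$.
\end{lemma}

\begin{proof}
Fix a spanning tree $\Gamma$ of the intersection graph of the pieces. For each edge of $\Gamma$, select a taxon common to its two pieces. For a free tree $U_i$, let $\delta_i$ be the degree of $L_i$ in $\Gamma$, and let $Z_i$ be the set of taxa selected for the edges at $L_i$. If there are $r$ anchored trees and $f\ge1$ free trees, then $\Gamma$ has $2r+f-1$ edges, of which at most $f-1$ join two free trees. Hence
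\begin{equation}\label{deg}
\sum_i\delta_i\le 2k .
\end{equation}

Let $(A,B)$ be a tight cut of order $s$. We construct a reduction from the answers to a few questions about $(A,B)$, and count the possible answers. All other choices are made by fixed rules.

\head{Step 1: the unopened pieces}
Ask for the set $I$ of indices of opened trees, and for $Z_i\cap A$ for each $i\in I$. The latter set is empty, or all of $Z_i$, or one side of an edge of $U_i|Z_i$. So it has at most $4\delta_i$ possible values. By (\ref{deg}), the number of possible answers is at most
\[
\sum_{|I|=s}\ \prod_{i\in I}4\delta_i\ \le\ \frac{(8k)^s}{s!}.
\]
Delete the opened pieces from $\Gamma$. All pieces in one of the remaining subtrees lie on the same side of the cut, and one of them contains a taxon of some $Z_i$ with $i\in I$. We therefore know the union $A_0$ of the unopened pieces in $A$, and likewise $B_0$. Both are nonempty, since the cut is tight.

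\head{Step 2: a taxon on each side of each opened tree}
We maintain a known set $W\subseteq A$, initially $A_0$, and put $J=\{i\in I:L_i\cap W\ne\emptyset\}$. Since $A$ is connected, $J$ is nonempty. When $j$ enters $J$, fix $a_j\in L_j\cap W$. Some indices in $J$ will be declared finished.

While $J\ne I$, take an unfinished $j\in J$ and put
\[
Y=L_j\cap\bigcup_{i\in I\setminus J}L_i .
\]
Note that $a_j\notin Y$. If $Y$ is empty, declare $j$ finished. Otherwise root $U_j$ at $a_j$ and take $y,y'\in Y$, possibly equal, with $\mathrm{lca}(y,y')=\mathrm{lca}(Y)$. Ask whether $y\in A$ and, if not, whether $y'\in A$. If one of them is, add it to $W$, which enlarges $J$. If neither is, declare $j$ finished. In this last case $Y\subseteq B$, because $L_j\cap B$ is a cluster of $U_j$ rooted at $a_j$.

A finished tree thus shares no taxon of $A$ with any $U_i$, $i\in I\setminus J$, and neither does $A_0$. Since $A$ is connected, an unfinished index exists as long as $J\ne I$. So we obtain $a_i\in L_i\cap A$ for every $i\in I$.

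There are at most $s-1$ rounds that enlarge $J$, each of two possible kinds, and at most $s-1$ rounds that finish an index. No complete sequence of outcomes is a proper prefix of another. Padding each sequence to have exactly $s-1$ rounds of either type shows that there are at most
\[
\binom{2s-2}{s-1}2^{s-1}\le8^{s-1}
\]
sequences. In the same way we obtain $b_i\in L_i\cap B$ for all $i\in I$, with at most $8^{s-1}$ possibilities.

\head{Step 3: the position of the cut}
Root each opened tree $U_i$ at $b_i$. Its clusters containing $a_i$ are nested, and $L_i\cap A$ is one of them. For each $j\in I$ with $L_i\cap L_j\cap A\neq\emptyset$, including $j=i$, let $K_{ij}$ be the smallest of these clusters that meets $L_j$. Then $K_{ij}\subseteq A$. For each $i$, ask for an index $j$ for which $K_{ij}$ is largest, and call this cluster $K_i$. There are at most $s^s$ possible answers.

Start with $A'=A_0\cup\bigcup_{i\in I}K_i$. Whenever $A'\cap L_i$ is not a cluster of $U_i$ for some $i\in I$, add to $A'$ the smallest cluster that contains it. This process stays within $A$ and ends after at most $|C|$ additions. The result $(A',C\setminus A')$ is a cut satisfying (i) and (ii). It also satisfies (iii), since $A'$ contains every $K_{ij}$.

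\medskip
Now run the construction for all possible answers. Discard a run if it cannot be continued or does not produce a cut of order $s$. Since $s^s/s!\le e^{s-1}$, the number of runs is at most
\[
\frac{(8k)^s}{s!}\cdot64^{s-1}\cdot s^s\ \le\ 8k(512ek)^{s-1},
\]
and each takes polynomial time.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{engine}]
Put $\gamma=1400k$ and use induction on $|C|$. If $|C|=1$, list the single tree. Otherwise we choose candidate cuts so that every solution is equivalent to one whose top cut is a candidate.

If there is a cut $(A,B)$ of order $0$, it is the only candidate, since any solution $T$ is equivalent to $(T|A,T|B)$ by Lemma~\ref{bord}. If there is no such cut and no anchored tree, fix $x\in C$. Every shift now preserves solutions, so $(\{x\},C\setminus\{x\})$ serves as the only candidate. In the remaining case, take the lists of Lemma~\ref{count} for $1\le s\le f$. These suffice by Lemmas~\ref{tight} and~\ref{slide}.

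In each case the orders $s$ of the candidates satisfy
\begin{equation}\label{kraft}
\sum_{\text{candidates}}\gamma^{-s}\le1 .
\end{equation}
This is clear for a single candidate. In the third case it holds because $512e<1392$, so that
\[
\sum_{s\ge1}N(s)\gamma^{-s}=\frac{8k}{\gamma-512ek}<1 .
\]

For each candidate, compute the lists for the problems on its two sides, and join every tree on one list to every tree on the other. Every solution is equivalent to one of the resulting solutions. A candidate of order $s$ contributes at most $\gamma^{f-s}$ trees, so by (\ref{kraft}) there are at most $\gamma^f$ in all.

Apart from the recursive calls, the work is at most $\gamma^fp$, where $p$ is a polynomial in the size of the original problem. We claim that the total is at most $(2|C|-1)\gamma^fp$. By induction, the two calls for a candidate of order $s$ cost at most $(2|C|-2)\gamma^{f-s}p$, and (\ref{kraft}) gives the claim.
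\end{proof}

Applied to a stand, Proposition~\ref{engine} gives the upper bound in Theorem~\ref{main} and the first assertion of Theorem~\ref{list}. To list $\cS$, run a breadth-first search from the computed trees, testing the $2(n-3)$ NNI neighbors of each new tree for membership.

For the strict consensus, root at $\rho$. A cluster $D$ of $T_0$ is absent from a tree exactly when that tree induces a triple $((x,z),y)$ with $x,y\in D$ and $z\notin D$. Add each such triple in turn as an anchored tree, and test whether the list of Proposition~\ref{engine} is empty. There are polynomially many tests, and $(k+1)^d\le ek^d$. This completes the proof of Theorem~\ref{list}.\hfill$\Box$

\subsection*{Proof of Theorem~\ref{gap}}

An \emph{agreement forest} of two unrooted trees is a partition of the taxa such that the trees agree on each part and, in each tree, the parts span vertex-disjoint subtrees. The TBR distance is one less than the smallest number of parts in an agreement forest (Allen and Steel 2001).

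Take two trees $T,T'$ of the stand, rooted at $\rho$, and remove $\rho$ from the sets $L_i$. Call a change to either tree \emph{safe} if it preserves the rooted subtree on every $L_i$. By Lemma~\ref{bord}, safe changes stay within a component. We use them to obtain an agreement forest with $O(k^6d)$ parts.

\head{Step 1: common subtrees}
For each locus that lacks $\rho$ and has at least two taxa, choose two taxa that are on opposite sides of the root in both $T|L_i$ and $T'|L_i$. This is possible because any two edges of a tree lie on a path between two leaves. Let $Z$ be the set of chosen taxa, so $|Z|\le2d$. If $Z$ is empty there is only one component, so assume that it is not. Both roots lie on the path between the two chosen taxa, and for the remaining loci $T|L_i=T'|L_i$. Hence:
\begin{quote}
$(*)$\quad A cluster of $T|L_i$ that avoids $Z$ is a cluster of $T'|L_i$ with the same rooted subtree, and conversely.
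\end{quote}

Call the maximal clusters of a tree that avoid $Z$ its \emph{pendants}. For each pendant $K$ of $T$, replace $T|K$ by $T'|K$, giving a tree $T_1$. Then, for each pendant $K'$ of $T'$, replace $T'|K'$ by $T_1|K'$, giving $T_1'$. These changes are safe by $(*)$, and they do not alter the pendants as sets. Each nonempty $K\cap K'$ is now a cluster of both trees, with the same rooted subtree in both.

Call these intersections, and the single taxa of $Z$, \emph{atoms}. Contract each atom to a leaf, and from now on let $L_i$ be the set of atoms that meet locus $i$. The two trees still induce the same unrooted tree $U_i$ on each $L_i$, and $(*)$ still holds. Safe changes to the contracted trees give safe changes to the full trees. Two atoms are \emph{linked} if they belong to a common $L_i$.

\head{Step 2: few cherries}
Call a cherry bad if it avoids $Z$ and its atoms are not linked. Given a bad cherry, take a maximal cluster $D$ containing it that avoids $Z$ and has no linked pair. Let $Q$ be the sister subtree of $D$, and list the atoms of $D$ as $\alpha_1,\dots,\alpha_t$. If $Q$ is a single atom outside $Z$, then by maximality it is linked to an atom of $D$, which we take as $\alpha_1$. Replace the subtree formed by $D$ and $Q$ with
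\[
(\cdots((Q,\alpha_1),\alpha_2),\cdots,\alpha_t).
\]
This is safe, because each $L_i$ contains at most one atom of $D$, and it lowers the number of bad cherries. We thus obtain trees $T_2,T_2'$ with no bad cherries.

Consider a cherry $\{\alpha,\beta\}$ of either tree that avoids $Z$. It lies in some $L_i$, and by $(*)$ it is a cherry of both $T_1|L_i$ and $T_1'|L_i$. Distinct atoms lie in different pendants of at least one of $T_1$ and $T_1'$. In that tree, $\mathrm{lca}(\alpha,\beta)$ has a descendant in $Z$. For a fixed tree and locus, the lowest common ancestors of distinct cherries of the induced subtree have disjoint sets of descendants. So each locus accounts for at most $2|Z|$ cherries. Hence $T_2$ and $T_2'$ each have at most $(2k+1)|Z|=O(kd)$ cherries.

\head{Step 3: runs and signs}
A \emph{chain} is the sequence of leaves along a maximal path of vertices that each have exactly one leaf child. A rooted tree with $c$ cherries has at most $2c-1$ chains, and every leaf is in a cherry or a chain. Mark the atoms in the cherries of $T_2$ and $T_2'$, the first and last atom of each $L_i$ on each chain of either tree, and one atom of each nonempty $L_i\cap L_j$. There are $O(k^2d)$ marked atoms. A \emph{run} is a maximal stretch of unmarked atoms in a chain. Each tree has at most $R=O(k^2d)$ runs. Permuting a run is safe if the order of every linked pair is preserved.

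Let $\beta\in L_i$ be unmarked. In either tree, its chain has atoms of $L_i$ both above and below it. Its parent is therefore the vertex of $U_i$ adjacent to $\beta$. This vertex divides $L_i\setminus\{\beta\}$ into two sets, one of which lies below the parent of $\beta$. Call $\beta$ \emph{positive} if it is the same set in both trees, and \emph{negative} otherwise. The sign can be read from the position of any one other atom of $L_i$. It does not depend on $i$, because if $\beta\in L_i\cap L_j$, then this intersection also contains a marked atom. Two linked atoms that share a run in both trees have the same sign. Their order is the same in the two trees if the sign is positive, and opposite if it is negative.

We also need a counting fact. The atoms of $L_i$ in any stretch of a run attach to consecutive vertices of a path in $U_i$. Given two families of paths in a tree, each consisting of vertex-disjoint paths, the number of intersecting pairs is at most the total number of paths. To see this, root the tree and observe that, of two intersecting paths, one contains the top vertex of the other. Moreover, each intersection is itself a path.

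\head{Step 4: sorting}
Label each unmarked atom by its sign and its run in $T_2'$. For a fixed $i$, the counting fact shows that successive atoms of $L_i$ within runs of $T_2$ have different labels at most $2R$ times in all. Divide the runs of $T_2$ between all such pairs, for all $i$. This gives $O(kR)$ segments. Within a segment, linked atoms have the same label, so at most $k$ labels occur.

Rearrange each segment so that the atoms with each label form a consecutive \emph{block}. Order a positive block as in $T_2'$, and a negative block in the reverse order. By Step~3 this is safe. The new tree $T_3$ has $O(k^2R)$ blocks.

Now label the unmarked atoms by their blocks, and divide the runs of $T_2'$ in the same way. The counting fact gives $O(k^3R)$ segments, each with at most $k$ labels. Within each segment, group the atoms by label while keeping the order within each group. This safe change gives a tree $T_3'$ with $O(k^4R)$ groups.

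Each group is the intersection of a block with a stretch of a run of $T_2'$. Since blocks were sorted by position in $T_2'$, each group is consecutive in $T_3$ as well as in $T_3'$, with the same order up to reversal. Expand the atoms again. The groups, the marked atoms and $\{\rho\}$ form an agreement forest with $O(k^4R)=O(k^6d)$ parts.\hfill$\Box$

\subsection*{Proof of Theorem~\ref{mdls}}

An edge of $T_0$ corresponds to at most one edge of each locus subtree. This observation underlies the algorithm of Bryant and Lagergren (2006). We use it to summarize, in space depending only on $k$, the effect of the taxa retained on one side of an edge.

Let $D$ be one side of an edge of $T_0$, and regard both sides as rooted at that edge. Put $L_0=X$. For $Y\subseteq D$ and each $i\in\{0,\dots,k\}$ with $Y\cap L_i\ne\emptyset$, choose $y_i,y_i'\in Y\cap L_i$, possibly equal, with $\mathrm{lca}(y_i,y_i')=\mathrm{lca}(Y\cap L_i)$. Let $F(Y)$ be the set of these at most $2k+2$ taxa. Define $w_i,w_i'$ and $F(W)$ likewise for $W\subseteq X\setminus D$. Undefined symbols are omitted from the sets below.

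\begin{lemma}\label{glue}
For $0\le i\le k$, an unrooted tree $T$ on $Y\cup W$ agrees with $T_0$ on $(Y\cup W)\cap L_i$ if and only if it agrees with $T_0$ on each of
\[
(Y\cap L_i)\cup\{w_i,w_i'\}\qquad\text{and}\qquad(W\cap L_i)\cup\{y_i,y_i'\}.
\]
\end{lemma}

\begin{proof}
Only sufficiency needs proof, and only when $L_i$ meets both $Y$ and $W$. Follow the path in $T$ from $y_i$ to $w_i$. By the first agreement, its last vertex in the subtree spanned by $Y\cap L_i$ is the median $p$ of $y_i,y_i',w_i$. By the second, its first vertex in the subtree spanned by $W\cap L_i$ is the median $q$ of $w_i,w_i',y_i$. Agreement on $\{y_i,y_i',w_i,w_i'\}$ puts $p$ strictly before $q$. So an edge of $T$ separates $Y\cap L_i$ from $W\cap L_i$. The two agreements also show that the rooted subtrees on these sets are those of $T_0$.
\end{proof}

\head{Signatures}
The \emph{pattern} of $Y$ records which of the symbols $y_0,y_0',\dots,y_k,y_k'$ are defined and which are equal. We name the members of $F(Y)$ by their first appearance in this list. The pattern of $W$ is defined likewise.

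For any possible pattern $\omega$ of the symbols $w_i,w_i'$, take a set $F_\omega$ of new taxa realizing it. Let $V_i(Y,\omega)$ be the unrooted tree obtained by joining the root of $T_0|(Y\cap L_i)$ to the root of the cherry or single leaf on $\{w_i,w_i'\}$. If one of the two parts is absent, take the other. When $\omega$ is the pattern of $W$, this is the subtree of $T_0$ on the first set in Lemma~\ref{glue}.

For each $\omega$ and each unrooted tree $\tau$ on $F(Y)\cup F_\omega$, record the answers to two questions:
\begin{itemize}
\item[(a)] Is there a tree on $Y\cup F_\omega$ that induces $\tau$ and $V_1(Y,\omega),\dots,V_k(Y,\omega)$?
\item[(b)] Is there such a tree that does not induce $V_0(Y,\omega)$?
\end{itemize}
The \emph{signature} of $Y$ is its pattern together with these answers. There are $k^{O(k)}$ pairs $(\omega,\tau)$, since $\tau$ has at most $4k+4$ leaves. So there are $2^{k^{O(k)}}$ signatures.

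Question (a) is decided by Proposition~\ref{engine}, with all trees free. For (b), add in turn each quartet tree on the leaves of $V_0(Y,\omega)$ that this tree does not induce. A signature can therefore be computed in time $k^{O(k)}n^{O(1)}$.

We claim that $Y\cup W$ fails to be defining exactly when there is a tree $\tau$ on $F(Y)\cup F(W)$ for which (a) holds on both sides and (b) holds on at least one side. Here the questions for each side use the pattern of the other.

Suppose that a tree other than $T_0|(Y\cup W)$ induces all the locus subtrees. Its restrictions to $F(Y)\cup F(W)$, $Y\cup F(W)$ and $W\cup F(Y)$ supply $\tau$ and the two required trees. Lemma~\ref{glue} with $i=0$ gives (b) on one side. Conversely, take trees on $Y\cup F(W)$ and $W\cup F(Y)$ that witness the answers. If $Y$ or $W$ is empty, one of them is already a tree on $Y\cup W$ inducing both. Otherwise each arises from $\tau$ by attaching subtrees along edges, and attaching both collections gives such a tree. By Lemma~\ref{glue}, it induces all the locus subtrees and differs from $T_0|(Y\cup W)$. This proves the claim.

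The answers on the $W$ side depend on $Y$ only through its pattern. Hence two subsets $Y,Y^*\subseteq D$ with the same signature are \emph{interchangeable}: for every $W\subseteq X\setminus D$, the set $Y\cup W$ is defining if and only if $Y^*\cup W$ is.

\head{The algorithm}
Root $T_0$ on any edge. For each cluster $D\ne X$ we compute a family $\mathcal R(D)$ of subsets of $D$. For a leaf $x$, take $\{\emptyset,\{x\}\}$. If $D$ has child clusters $D_1$ and $D_2$, form all unions of a member of $\mathcal R(D_1)$ with a member of $\mathcal R(D_2)$, and keep one largest union for each signature.

Every $Y\subseteq D$ is interchangeable with a member of $\mathcal R(D)$ that is at least as large. This follows by induction: replace $Y\cap D_1$ by a member of $\mathcal R(D_1)$, then $Y\cap D_2$ by a member of $\mathcal R(D_2)$, and then their union by the set kept for its signature. By the same argument, the unions formed at the root include a largest defining set. We test each of them by Theorem~\ref{list}, since a stand has one tree exactly when its strict consensus is binary.

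At each of the $O(n)$ vertices we examine $2^{k^{O(k)}}$ unions, each in time $k^{O(k)}n^{O(1)}$. This gives the stated bound.\hfill$\Box$

\end{document}
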